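\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\oline}{\overline}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Oracle Inequalities for Non-Local Means with \\ Iterated Laplacian Pyramids Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that non-local means with iterated, truncated Laplacian pyramids kernels competes, on every signal, with the best patch denoiser for that signal at twice the noise variance. The weights are computed from the noisy data and normalized to be bistochastic. If the best patch denoiser multiplies the noise variance by $\delta$, then iterating the $K$-level kernel loses a factor of $\log^{1/K}(1/\delta)$, and this is sharp for every $K$. Letting $K$ grow slowly reduces the loss to a universal constant. Without iteration the loss is $\delta^{-1/3}$. With row normalization and $K \ge 2$, the error can grow exponentially with the number of iterations.
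\end{abstract}

\section{Introduction}
\label{sec-intro}

This paper concerns the use of Laplacian pyramids (LP) kernels in non-local means (NL means). NL means \cite{buades} builds a Markov matrix $Q$ from the patches of a noisy signal $y$ and returns $Qy$. Singer, Shkolnisky and Nadler \cite{singer} studied the iterates $Q^\ell y$, and suggested iterating $2Q - Q^2$ instead. Leeb \cite{leeb} recognized this kernel as a two-level truncation of the LP scheme of Rabin and Coifman \cite{rabin}, and proposed the estimators
\begin{align}
Q_K^\ell y, \qquad Q_K = I - (I-Q)^K.
\end{align}
In his experiment on a step function, increasing $K$ lowered the error and widened the range of good stopping times $\ell$. He left the analysis of these kernels open. The main obstacle is that $Q$ is a function of the very noise it is meant to remove.

We compare these estimators with an oracle that knows the clean signal, and uses this knowledge to choose the best rule for estimating a sample from the noisy patch around it. Write $R(t)$ for the mean squared error (MSE) of the oracle at noise variance $t$, and $\tau^2$ for the actual noise variance.

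First, we prove a finite-sample oracle inequality for $Q_K^\ell y$ when $Q$ is the bistochastic normalization of the Gaussian affinities (Theorem \ref{thm-main}). The signal is arbitrary, the patches overlap, and the data are not split. One consequence is that an explicit choice of parameters, depending only on $\tau$ and the number of samples $n$, gives
\begin{align}
\label{eq-headline}
\MSE(Q_K^\ell y) \le C R(2\tau^2) + \tau^2 n^{-1+o(1)}
\end{align}
for all uniformly bounded signals and all patches of $o(\log n)$ samples. The constant $C$ is universal; in particular, it does not depend on the patch size.

Second, we determine what each additional level of the pyramid is worth. Consider the signals for which
\begin{align}
\label{eq-gain}
R(t) \le \delta t \quad \text{for all } t \ge \tau^2,
\end{align}
where $0 < \delta \le 1/3$. In the limit of long signals, with the best fixed bandwidth and number of steps, the worst-case errors are the following, up to universal constants (Corollary \ref{cor-tuned} and Theorem \ref{thm-lower}).
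\begin{center}
\begin{tabular}{lll}
\hline
Method & Estimator & $\MSE / \tau^2$ \\
\hline
NL means, or LP without iteration & $Qy$, $Q_K y$ & $\delta^{2/3}$ \\
Iterated NL means & $Q^\ell y$ & $\delta \log(1/\delta)$ \\
Iterated two-level kernel \cite{singer} & $Q_2^\ell y$ & $\delta \log^{1/2}(1/\delta)$ \\
Iterated $K$-level kernel \cite{leeb} & $Q_K^\ell y$ & $\delta \log^{1/K}(1/\delta)$ \\
\hline
\end{tabular}
\end{center}
Past the best stopping time, the loss relative to the oracle grows like $\ell^{1/K}$. Thus both effects seen in \cite{leeb} have sharp quantitative forms.

Third, we show that the normalization is essential. The experiment in \cite{leeb} normalizes only the rows of the affinity matrix. For that kernel and any $K \ge 2$, we construct signals on which the error is exponentially large in $\ell$ (Theorem \ref{thm-row}).

The upper bounds rest on two facts. The Dirichlet energy of the clean signal on the graph of \emph{noisy} patches is, in expectation, at most the error of the oracle at a higher noise level. And the noise is not averaged away by $Q$: up to a term controlled by that energy, it is nearly an eigenvector of $Q$, with an eigenvalue that does not depend on the signal.

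The remainder of this section defines the estimators and discusses earlier work. Section \ref{sec-upper} contains the upper bounds, Section \ref{sec-lower} the lower bounds, and Section \ref{sec-conclusion} some remaining questions.

\subsection{The estimators and the oracle}

The samples are indexed by a finite abelian group of order $n \ge 3$, such as a cycle or a periodic pixel grid. We observe
\begin{align}
y = s + \ep, \qquad \ep \sim N(0,\tau^2 I_n),
\end{align}
where $s \in \R^n$ is deterministic. Fix a window $W$ of $m$ group elements, with $0 \in W$. The noisy and clean patches are the vectors $x_i = (y_{i+k})_{k \in W}$ and $z_i = (s_{i+k})_{k \in W}$ in $\R^m$. For a bandwidth $\sigma > 0$, the affinities are
\begin{align}
G_{ij} = G(x_i,x_j), \qquad G(x,x') = \exp\{-|x-x'|^2/2\sigma^2\}.
\end{align}
Since $G$ is symmetric with positive entries, Sinkhorn's theorem \cite{sinkhorn} gives a unique positive vector $a$ for which the matrix
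\begin{align}
Q_{ij} = a_i G_{ij} a_j
\end{align}
has unit row sums. This matrix is symmetric, stochastic and positive semidefinite, so its spectrum lies in $[0,1]$. We denote the row-normalized matrix by $P$, so that $P_{ij} = G_{ij}/\sum_k G_{ik}$, and we set $P_K = I - (I-P)^K$.

The error of the patch oracle at noise variance $t$ is
\begin{align}
R(t) = \inf_{\psi} \frac1n \sum_i \E \big(s_i - \psi(z_i + \sqrt t \, \zeta)\big)^2,
\end{align}
where $\zeta \sim N(0,I_m)$ and the infimum is over all measurable $\psi : \R^m \to \R$. The function $\psi$ may depend on $s$. For example, $R(t)$ is at most the error of any translation-invariant network with receptive field $W$, even one trained on $s$ itself. We always have $R(t) \le t$.

\subsection{Other analyses of non-local means}

Buades, Coll and Morel \cite{buades} proved a consistency theorem for one step of NL means on stationary mixing images. Rates for one step are known for cartoon, pattern and H\"older models \cite{ariascastro,maleki,jin}. Iteration is explained in \cite{singer} through diffusion in a potential, and other low-pass functions of the NL means matrix are used in \cite{may}. The spectral analysis of iteration and twicing in \cite{tour} treats the matrix as independent of the noise. Bistochastic normalization of smoothing filters was advocated by Milanfar \cite{milanfar}, and its empirical benefit is examined in \cite{chan}. We know of no earlier risk bound for iterated kernels with noisy weights that applies to arbitrary signals, nor of a proof that the rate improves with $K$.

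The benchmark $R$ is not new. It was estimated for natural images by Levin and Nadler \cite{levin}, and algorithms designed to approach such sliding-window oracles asymptotically are known in universal denoising \cite{universal}. Our results concern how closely NL means itself approaches it.

Several ingredients also have precedents. That patch matching is biased toward patches with similar noise was observed in \cite{frosio}. The matrix $Q/n$ is the entropic optimal coupling of the empirical patch distribution with itself. For smooth densities, such couplings recover the gradient of the log-density as $\sigma \to 0$ \cite{agarwal}. Proposition \ref{prop-noise} is a counterpart of this fact at a fixed bandwidth and sample size. Estimating that gradient by inverting a kernel in Stein's identity, which is in effect what we do in Section \ref{sec-corrected}, is an idea of Li and Turner \cite{li}.

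\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $\one$ for the vector of ones. The letter $\zeta$ always denotes an independent standard Gaussian vector in $\R^m$. For a random vector $v \in \R^n$ we set
\begin{align}
\|v\| = (n^{-1}\E|v|^2)^{1/2}, \qquad \MSE(\hat s) = \|\hat s - s\|^2.
\end{align}
The letters $C$ and $c$ denote positive universal constants, unless a dependence is indicated. Let $\kappa = \tau^2/\sigma^2$, and define $\rho \in (0,1)$ by
\begin{align}
\label{eq-rho}
\rho = \kappa(1-\rho^2).
\end{align}
Finally, the remainder in our estimates is
\begin{align}
\Delta = (m + \log^2 n)(\log n) \, \frac{\E \tr Q^2}{n}.
\end{align}
The last factor is the fraction of the noise variance that would survive one step if the weights were independent of the noise.

\section{Analysis of the iterated kernels: oracle inequalities}
\label{sec-upper}

We study the action of $Q$ on the signal and on the noise separately, and then combine the two by the spectral theorem.

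\subsection{Smoothness of the clean signal}

\begin{prop}
\label{prop-smooth}
For any fixed points $x_i \in \R^m$, any $f \in \R^n$, and any measurable $\psi$,
\begin{align}
\label{eq-smooth}
\langle f, (I-Q) f \rangle \le \sum_i \E_\zeta \big(f_i - \psi(x_i + \sigma\zeta)\big)^2.
\end{align}
Consequently, $n^{-1} \E \langle s, (I-Q)s \rangle \le R(\tau^2+\sigma^2)$.
\end{prop}

\begin{proof}
Draw a pair of indices $(\bi,\bj)$ with probabilities $Q_{ij}/n$; each index is then uniform. Let $U = x_{\bi} + x_{\bj} + \sigma\zeta$. (The point $U/2$ is the midpoint of the entropic interpolation; see \cite{agarwal}.) The joint density of $(\bi,\bj,U)$ at $(i,j,u)$ is proportional to
\begin{align}
a_i a_j \exp\left\{ -\frac{|x_i-x_j|^2 + |u - x_i - x_j|^2}{2\sigma^2} \right\}.
\end{align}
The terms $\langle x_i,x_j\rangle$ cancel in the exponent. Hence, given $U$, the indices $\bi$ and $\bj$ are independent and identically distributed. It follows that
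\begin{align}
\frac1n \langle f,(I-Q)f\rangle = \frac12 \E (f_{\bi} - f_{\bj})^2
= \E \Var(f_{\bi} \mid U) = \E \Var(f_{\bi} \mid U,\bj)
\le \E\big(f_{\bi} - \psi(U - x_{\bj})\big)^2.
\end{align}
Since $U - x_{\bj} = x_{\bi} + \sigma\zeta$, this is \eqref{eq-smooth}. For the last assertion take $f = s$, average over $\ep$, and note that $x_i + \sigma\zeta \sim N(z_i,(\tau^2+\sigma^2)I_m)$.
\end{proof}

\subsection{The action of $Q$ on the noise}

\begin{prop}
\label{prop-noise}
For every signal $s$, the vector
\begin{align}
\label{eq-xi}
\xi = Q\ep - \kappa(I-Q^2)y
\end{align}
satisfies $\|\xi\|^2 \le C(1+\kappa)\tau^2\Delta$.
\end{prop}

Thus the filtered noise $Q\ep$ can be computed from the data, up to a small error. We will use the second-order Stein formula \cite{stein,bellec}: if $f : \R^n \to \R^n$ is smooth and bounded, with bounded first derivatives, then
\begin{align}
\label{eq-stein}
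\E\big(\langle \ep, f(y)\rangle - \tau^2 \operatorname{div} f(y)\big)^2
= \tau^2 \E|f|^2 + \tau^4 \E \sum_{j,k} \partial_k f_j \, \partial_j f_k
\le \tau^2 \E|f|^2 + \tau^4 \E\sum_j |\nabla f_j|^2.
\end{align}
All derivatives below are with respect to $y$.

\begin{proof}
Let $L = \log n$ and $F = \tr Q^2 = \sum_{i,j} Q_{ij}^2$, so that $1 \le F \le n$. Write
\begin{align}
Q_{ij} = e^{u_i + u_j + c_{ij}}, \qquad u_i = \log a_i, \qquad
c_{ij} = -\frac{|x_i-x_j|^2}{2\sigma^2}, \qquad \omega_{ij} = \frac{|x_i-x_j|}{\sigma^2}.
\end{align}
Because $a_i^2 = Q_{ii} \le 1$, we have $Q_{ij} \le G_{ij}$, and so $\omega_{ij}^2 \le 2\sigma^{-2}\log(1/Q_{ij})$. Therefore
\begin{align}
\label{eq-moments}
\sum_j Q_{ij}\omega_{ij}^2 \le \frac{2L}{\sigma^2}, \qquad
\sum_{i,j} Q_{ij}^2\omega_{ij}^2 \le \frac{6LF}{\sigma^2}.
\end{align}
The first bound holds because each row has entropy at most $L$. For the second, use $\log(1/Q_{ij}) \le 2L$ when $Q_{ij} \ge n^{-2}$, and $Q_{ij}^2\log(1/Q_{ij}) \le n^{-2}$ otherwise.

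We first bound the derivatives of $u$. The equations $\sum_j e^{u_i+u_j+c_{ij}} = 1$ have Jacobian $I+Q$ with respect to $u$. This matrix is invertible, so $u$ is a smooth function of $y$, and
\begin{align}
\label{eq-response}
\partial_k u = -(I+Q)^{-1} g^k, \qquad g_i^k = \sum_j Q_{ij}\partial_k c_{ij}.
\end{align}
Each $x_i$ is a coordinate projection of $y$, and each sample lies in $m$ patches. Hence
\begin{align}
|\nabla c_{ij}| \le 2\omega_{ij}, \qquad
|\partial_k c_{ij}| \le \omega_{ij}|\partial_k x_i - \partial_k x_j|, \qquad
\sum_i |\partial_k x_i|^2 = m.
\end{align}
We have $(I+Q)^{-1} = \sum_{r \ge 0} 2^{-r-1}(I-Q)^r$, and the rows of $(I-Q)^r$ have $\ell_1$ norm at most $\min\{2^r,\sqrt n\}$. So the rows of $(I+Q)^{-1}$ have $\ell_1$ norm at most $CL$. With \eqref{eq-moments} and \eqref{eq-response}, this gives
\begin{align}
\label{eq-rows}
|\nabla u_i|^2 \le CL^3/\sigma^2.
\end{align}
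On the other hand, $(I+Q)^{-1}$ has spectral norm at most $1$. By Cauchy--Schwarz and the bistochasticity of $Q$,
\begin{align}
\label{eq-cols}
|\partial_k u|^2 \le |g^k|^2
\le \frac{2L}{\sigma^2}\sum_{i,j} Q_{ij}|\partial_k x_i - \partial_k x_j|^2 \le \frac{8mL}{\sigma^2}.
\end{align}

From \eqref{eq-moments} and \eqref{eq-rows} we obtain $\sum_{i,j}|\nabla Q_{ij}|^2 \le CL^3F/\sigma^2$. We may therefore apply \eqref{eq-stein} to each row of $Q$. Setting $v_i = \sum_j \partial_j Q_{ij}$ and summing over the rows yields
\begin{align}
\label{eq-skorokhod}
\E|Q\ep - \tau^2 v|^2 \le \tau^2(1 + C\kappa L^3)\,\E F.
\end{align}

It remains to identify $v$. The sample $y_j$ is the central entry of $x_j$, and it occurs in $x_i$ only if $j-i \in W$. Thus $\partial_j c_{ij} = \sigma^{-2}(y_i-y_j) + e_{ij}$, where $|e_{ij}| \le \omega_{ij}$, and $e_{ij} = 0$ unless $j - i \in W$. Put $q_j = \partial_j u_j$ and $B_{ij} = Q_{ij}(\partial_j u_i + e_{ij})$. Then
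\begin{align}
\partial_j Q_{ij} = Q_{ij}\big(q_j + \sigma^{-2}(y_i-y_j)\big) + B_{ij}.
\end{align}
The sum of the left side over $j$ is $v_i$. Its sum over $i$ is zero, since the column sums of $Q$ are constant. That is,
\begin{align}
v = Qq + \sigma^{-2}(I-Q)y + B\one, \qquad 0 = q - \sigma^{-2}(I-Q)y + B^T\one.
\end{align}
Eliminating $q$, we find
\begin{align}
\label{eq-div}
v = \sigma^{-2}(I-Q^2)y + B\one - QB^T\one.
\end{align}
The matrix $(e_{ij})$ has at most $m$ nonzero entries in each row and column. By Cauchy--Schwarz, \eqref{eq-moments}, \eqref{eq-rows} and \eqref{eq-cols},
\begin{align}
|B\one|^2 + |B^T\one|^2
\le 2F\Big(\max_i|\nabla u_i|^2 + \max_j|\partial_j u|^2\Big) + 4m\sum_{i,j}Q_{ij}^2\omega_{ij}^2
\le \frac{C(L^3+mL)F}{\sigma^2}.
\end{align}
Together with \eqref{eq-skorokhod} and \eqref{eq-div}, this proves the proposition.
\end{proof}

\subsection{The size of the remainder}

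\begin{prop}
\label{prop-remainder}
Suppose $|s_i| \le A$ for all $i$, and let $0 < \theta < 1$. Then
\begin{align}
\Delta \le n^{\theta-1}\left[C_\theta\left(1 + \frac{A+\tau}{\sigma}\right)\right]^m.
\end{align}
\end{prop}

\begin{proof}
Let $L = \log n$ and $\eta = \theta/3$. Partition $\R$ into intervals of length $\sigma$, and $\R^m$ into their products. If $x_i$ and $x_k$ lie in the same cube, then $|x_i-x_k| \le \sigma\sqrt m$. Jensen's inequality and \eqref{eq-moments} give
\begin{align}
\frac{a_k}{a_i} = \sum_j Q_{kj}\frac{G_{ij}}{G_{kj}}
\ge \exp\Big\{-\frac m2 - \sigma\sqrt m\sum_j Q_{kj}\omega_{kj}\Big\} \ge e^{-m/2-\sqrt{2mL}}.
\end{align}
If this cube contains $r$ patches, then $1 = \sum_k a_iG_{ik}a_k \ge r a_i^2 e^{-m-\sqrt{2mL}}$. Writing $N$ for the number of occupied cubes, we conclude that
\begin{align}
\tr Q^2 \le \tr Q = \sum_i a_i^2 \le N e^{m+\sqrt{2mL}} \le N n^\eta C_\theta^m.
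\end{align}
For an interval $J$ of the partition, let $p_J = \exp\{-\operatorname{dist}(J,[-A,A])^2/2\tau^2\}$. A given patch falls in the cube $J_1 \times \dots \times J_m$ with probability at most $p_{J_1}\cdots p_{J_m}$. Since $\min\{1,t\} \le t^\eta$,
\begin{align}
\E N \le n^\eta\Big(\sum_J p_J^\eta\Big)^m \le n^\eta\left[C_\theta\left(1+\frac{A+\tau}{\sigma}\right)\right]^m.
\end{align}
Finally, $(m+L^2)L \le C_\theta^m n^\eta$.
\end{proof}

For fixed $A$, $\tau$ and $\sigma$, the remainder is therefore $n^{-1+o(1)}$ when $m = o(\log n)$. It is still a negative power of $n$ when $m$ is a small multiple of $\log n$.

No estimator can compete with the oracle on all bounded signals when $m$ is a large multiple of $\log n$. Indeed, let $\tau = 1$ and let $s$ consist of independent random signs. The average MSE of any estimator is at least the scalar Bayes risk, which is a positive constant. Any two patches contain at least $m/3$ disjoint pairs of corresponding samples. So with probability at least $1-n^2e^{-cm}$, all clean patches are at squared distance at least $cm$ from each other. Decoding to the nearest clean patch then gives $R(2) \le 4ne^{-cm/16}$.

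\subsection{The oracle inequality}

\begin{thm}
\label{thm-main}
Let $K,\ell \ge 1$ and $\sigma > 0$ satisfy $\ell^{1/K} \ge 2/(1-\rho)$. Then for every signal $s$ and every window $W$,
\begin{align}
\label{eq-main}
\MSE(Q_K^\ell y) \le C\ell^{1/K}\big(R(\tau^2+\sigma^2) + \tau^2\Delta\big) + 3\tau^2 e^{-2\ell(1-\rho)^K}.
\end{align}
\end{thm}

In particular, running $T$ times too many iterations increases the bound by a factor of at most $T^{1/K}$. Choosing the parameters gives the upper bounds announced in Section \ref{sec-intro}.

\begin{cor}
\label{cor-tuned}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\sigma = \tau$, $K = \lceil\log_2\log n\rceil$ and $\ell = 6^K$. Then for every signal,
\begin{align}
\MSE(Q_K^\ell y) \le C\big(R(2\tau^2) + \tau^2\Delta\big).
\end{align}
\item[(b)] Assume \eqref{eq-gain}. For any $K \ge 1$, let $\sigma = \tau$ and $\ell = \lceil 6^K\log(1/\delta)\rceil$. Then
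\begin{align}
\MSE(Q_K^\ell y) \le C\tau^2(\delta+\Delta)\log^{1/K}(1/\delta).
\end{align}
\item[(c)] Assume \eqref{eq-gain}, and let $\sigma^2 = \tau^2\delta^{-1/3}$. Then $\MSE(Qy) \le C\tau^2(\delta^{2/3}+\Delta)$.
\end{enumerate}
\end{cor}

Part (a) and Proposition \ref{prop-remainder} imply \eqref{eq-headline}. The estimator in (a) takes $K\ell = O(\log^3 n)$ multiplications by $Q$.

\begin{proof}[Proof of Theorem \ref{thm-main}]
By \eqref{eq-rho}, we have the factorization $\lambda - \kappa(1-\lambda^2) = \kappa(\lambda-\rho)(\lambda+\rho^{-1})$. Substituting $y = s+\ep$ in \eqref{eq-xi} therefore gives
\begin{align}
\label{eq-eigen}
(Q-\rho I)\ep = (Q+\rho^{-1}I)^{-1}\big[(I-Q^2)s + \kappa^{-1}\xi\big].
\end{align}
This is the sense in which the noise is nearly an eigenvector, with eigenvalue $\rho$.

Let $\phi$ be a polynomial that increases from $0$ to $1$ on $[0,1]$, and define
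\begin{align}
\chi(\lambda) = \frac{\phi(\lambda)-\phi(\rho)}{\lambda-\rho}, \qquad
\beta(\lambda) = \chi(\lambda)\frac{1-\lambda^2}{\lambda+\rho^{-1}} - (1-\phi(\lambda)).
\end{align}
Applying $\chi(Q)$ to \eqref{eq-eigen} yields
\begin{align}
\phi(Q)y - s = \phi(\rho)\ep + \beta(Q)s + \kappa^{-1}\chi(Q)(Q+\rho^{-1}I)^{-1}\xi.
\end{align}
Suppose that $\beta(\lambda)^2 \le \Gamma(1-\lambda)$ on $[0,1]$. We bound the second term by Proposition \ref{prop-smooth}. We bound the third by Proposition \ref{prop-noise}, using $(\rho/\kappa)^2(1+\kappa) = (1-\rho^2)(1-\rho^2+\rho) \le 3(1-\rho)$. The result is
\begin{align}
\label{eq-filter}
\MSE(\phi(Q)y) \le 3\tau^2\phi(\rho)^2 + 3\Gamma R(\tau^2+\sigma^2) + C(1-\rho)\tau^2\Delta\max_{[0,1]}\chi^2.
\end{align}
Since $\beta$ is a difference of two nonnegative terms, we also have
\begin{align}
\label{eq-beta}
|\beta(\lambda)| \le \max\{(1-\lambda)\chi(\lambda),\ 1-\phi(\lambda)\}.
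\end{align}

Now write $t = 1-\lambda$, $t_0 = 1-\rho$ and $b = \ell^{1/K} \ge 2/t_0$, and take $\phi(\lambda) = h(t) = (1-t^K)^\ell$. Then $1-h(t) \le \min\{1,(bt)^K\}$, so $(1-\phi)^2 \le bt$.

We claim that $\chi \le 4/t_0$. This is clear if $t \le 3t_0/4$. Otherwise $\chi = |h'(r)|$ for some $r \in [3t_0/4,1]$. The number $p = \ell r^K$ satisfies $p \ge (3/2)^K \ge K$, and $\ell \ge 2$, so
\begin{align}
r|h'(r)| = Kp(1-r^K)^{\ell-1} \le p^2e^{-p/2} \le 3.
\end{align}
This proves the claim. It follows that $t\chi \le 8$ when $t \le 2t_0$. When $t > 2t_0$ we have $t\chi \le t/(t-t_0) \le 2$. In either case $(t\chi)^2 \le 32t/t_0 \le 16bt$.

By \eqref{eq-beta} we may take $\Gamma = 16b$. Moreover $t_0\max\chi^2 \le 8b$ and $\phi(\rho) \le e^{-\ell t_0^K}$. Substituting into \eqref{eq-filter} gives \eqref{eq-main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-tuned}]
When $\sigma = \tau$ we have $\rho = (\sqrt5-1)/2$, so $1-\rho > 1/3$, and Theorem \ref{thm-main} applies whenever $\ell \ge 6^K$. In (a), $\ell(1-\rho)^K \ge 2^K \ge \log n$, so the last term of \eqref{eq-main} is at most $3\tau^2n^{-2} \le 3\tau^2\Delta$. In (b), that term is at most $3\tau^2\delta$, and $\ell^{1/K} \le 12\log^{1/K}(1/\delta)$. For (c), apply \eqref{eq-filter} to $\phi(\lambda) = \lambda$. Here $\chi = 1$, we may take $\Gamma = 1$, and $\rho \le \kappa = \delta^{1/3}$.
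\end{proof}

The factor $2$ in the noise variance has no special role. If $\sigma^2 = \eta\tau^2$ with $0 < \eta \le 1$, then $1-\rho = \eta\rho/(1+\rho) > \eta/3$. Taking $\ell = \lceil(6/\eta)^K\rceil$ in (a) then gives the bound $C\eta^{-1}(R((1+\eta)\tau^2)+\tau^2\Delta)$.

\subsection{Correcting the pyramid by its residuals}
\label{sec-corrected}

Proposition \ref{prop-noise} also lets us subtract the noise that a truncated pyramid retains, instead of damping it by iteration. This removes the constant factor and, asymptotically, the inflation of the noise variance. Let $d_j = (I-Q)^jy$ be the LP residuals, and define
\begin{align}
\hat s_K = Q_Ky - \kappa(I+Q)(d_1+\dots+d_K).
\end{align}

\begin{prop}
\label{prop-corrected}
For every signal and every $K \ge 1$,
\begin{align}
\|\hat s_K - s\| \le R(\tau^2+\sigma^2)^{1/2} + CK\tau\big((1+\kappa)\Delta\big)^{1/2}.
\end{align}
Moreover, fix $m$, $\sigma$, $\tau$ and $A$, and let $K = \lceil n^{1/4}\rceil$. Then $\MSE(\hat s_K) \le R(\tau^2) + o(1)$ as $n \to \infty$, uniformly over signals bounded by $A$.
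\end{prop}

As in the convergence theorem for LP extension in \cite{leeb}, the bandwidth does not have to shrink.

\begin{proof}
Let $S = \sum_{j=0}^{K-1}(I-Q)^j$. Since $SQ = Q_K$, \eqref{eq-xi} gives $\hat s_K = Q_Ks + S\xi$. Hence
\begin{align}
\label{eq-corrected}
\|\hat s_K - s\| \le \|(I-Q)^Ks\| + K\|\xi\|,
\end{align}
and the first assertion follows from Propositions \ref{prop-smooth} and \ref{prop-noise}.

For the second, $K\|\xi\| \to 0$ by Proposition \ref{prop-remainder}. Given a polynomial $\psi$, let $H\psi(x) = \E_\zeta\psi(x+\sigma\zeta)$ and $b_i = H\psi(x_i)$. Expanding the square in \eqref{eq-smooth} gives
\begin{align}
2\langle f,b\rangle - \langle f,Qf\rangle \le \sum_i H(\psi^2)(x_i).
\end{align}
Take $f = 2K(I-Q)^{2K}b$. Since $\lambda(1-\lambda)^{2K} \le 1/(2K)$ on $[0,1]$, the left side is at least $2K|(I-Q)^Kb|^2$. Therefore
\begin{align}
\label{eq-poly}
\|(I-Q)^Ks\| \le \|s-b\| + O(K^{-1/2}),
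\end{align}
where the implied constant depends only on $\psi$ and the fixed parameters.

By compactness, it suffices to treat a sequence of signals whose empirical distributions of clean patches converge weakly to a law $\pi$ on $[-A,A]^m$. Let $\varphi$ be the $N(0,\tau^2I_m)$ density, and let $z[0]$ denote the central entry of a patch $z$. The Bayes risk
\begin{align}
R_\pi = \int z[0]^2\,d\pi(z) - \int \frac{\big(\int z[0]\varphi(x-z)\,d\pi(z)\big)^2}{\int\varphi(x-z)\,d\pi(z)}\,dx
\end{align}
is weakly continuous in $\pi$, by dominated convergence. Hence $R(\tau^2) \to R_\pi$. Also, $\|s-b\|^2$ converges to the risk of the rule $H\psi$ under $\pi$. The map $H$ is a bijection of the polynomials, and polynomials are dense in $L^2(\pi*\varphi)$ because this measure has Gaussian tails. So this risk can be made arbitrarily close to $R_\pi$. Now apply \eqref{eq-corrected} and \eqref{eq-poly}.
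\end{proof}

\section{Lower bounds: the number of levels and the normalization}
\label{sec-lower}

In this section $\tau = 1$, the index set is $\Z/n\Z$, and $W$ is an interval of length $m$. We let $n \to \infty$ with all other parameters fixed. We first identify the limiting operators, and then evaluate them on two examples.

\subsection{The limit of long signals}

Say that a sequence of signals has \emph{patch law} $\pi$ if the empirical distributions of its clean patches converge weakly to $\pi$ and have bounded fourth moments. Let $Z \sim \pi$ and $X = Z+\zeta$, and let $p$ be the law of $X$. Define
\begin{align}
\PP f(x) = \frac{\int G(x,x')f(x')\,dp(x')}{\int G(x,x')\,dp(x')}.
\end{align}
When $p = N(0,\Sigma)$, let $\Lambda$ be the positive definite solution of $\Lambda^{-1}-\Lambda = \sigma^2\Sigma^{-1}$, and define
\begin{align}
\QQ f(x) = \E f(\Lambda x + \sigma\Lambda^{1/2}\zeta).
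\end{align}
Expanding the Gaussian densities shows that $\QQ$ has kernel $\alpha(x)G(x,x')\alpha(x')$ with respect to $p$, where $\alpha(x)$ is a constant multiple of $\exp\{\langle x,(I-\Lambda)x\rangle/2\sigma^2\}$. This is the known form of the entropic coupling of a Gaussian with itself \cite{janati}.

\begin{prop}
\label{prop-limit}
Let $\phi$ be a polynomial and let $f_0(x) = x[0]$. If the patch law is a finite mixture of centered Gaussians, possibly degenerate, then
\begin{align}
\liminf_{n\to\infty}\MSE(\phi(P)y) \ge \E\big(\phi(\PP)f_0(X) - Z[0]\big)^2.
\end{align}
If it is a single centered Gaussian, the same holds with $Q$ and $\QQ$ in place of $P$ and $\PP$.
\end{prop}

\begin{proof}
The average of a bounded function over the pairs $(z_i,x_i)$ has variance $O(m/n)$. Together with the fourth moment bound, this shows that the empirical distribution of these pairs converges in probability to the law of $(Z,X)$, weakly and with its second moments. By passing to subsequences and using Fatou's lemma, we may work with a fixed realization for which this convergence holds.

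Write $\oline f = (f(x_i))_i$, so that $y = \oline{f_0}$. It suffices to prove
\begin{align}
\label{eq-consistent}
n^{-1}\big|P^k\oline f - \oline{\PP^kf}\big|^2 \to 0
\end{align}
for continuous $f$ of at most linear growth, and likewise for $Q$. Both $\PP$ and $\QQ$ preserve this class of functions. The matrix $Q$ is a contraction. The spectral norm of $P$ is also bounded, because its row sums are $1$ and its column sums are at most a constant $C_m$. To see the latter, group the patches into cubes of side $\sigma$: those in a cube $D$ contribute at most $e^{m/2}\sup_{x\in D}G(x,x_j)$ to column $j$. So by induction we may take $k = 1$. By truncation and dominated convergence, we may also take $f$ bounded.

For bounded continuous $f$, the functions $n^{-1}\sum_jG(x,x_j)f(x_j)$ are equicontinuous and converge pointwise, hence locally uniformly. Dividing by the same expression with $f = 1$, and using tightness, proves \eqref{eq-consistent} for $P$.

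For $Q$, let $\alpha_M = \min\{\alpha,M\}$, and consider the positive semidefinite matrix
\begin{align}
\tilde Q_{ij} = n^{-1}\alpha_M(x_i)G_{ij}\alpha_M(x_j).
\end{align}
The same argument shows that $n^{-1}\sum_i|(\tilde Q\oline f)_i - \QQ f(x_i)|$ tends to $0$ if we let $n \to \infty$ and then $M \to \infty$. In particular this is true of $\eta = n^{-1}\sum_i|r_i-1|$, where the $r_i$ are the row sums of $\tilde Q$. Since $Q\oline f$ and $\QQ f$ are uniformly bounded, it remains to show that
\begin{align}
\label{eq-scaling}
\sum_{i,j}|Q_{ij}-\tilde Q_{ij}| \le Cn\sqrt\eta \qquad \text{when } \eta \le 1.
\end{align}

Write $Q_{ij} = e^{u_i+u_j}\tilde Q_{ij}$, and let $t_i$ be $u_i$ clipped to $[-1,1]$. Then $t_i+t_j$ is zero or has the sign of $u_i+u_j$, and $|t_i+t_j| \le \min\{2,|u_i+u_j|\} \le 3|e^{u_i+u_j}-1|$. Using $\langle t,\tilde Qt\rangle \ge 0$, we get
\begin{align}
2\sum_i r_it_i^2 \le \sum_{i,j}\tilde Q_{ij}(t_i+t_j)^2
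\le 3\sum_{i,j}(Q_{ij}-\tilde Q_{ij})(t_i+t_j) = 6\sum_i t_i(1-r_i) \le 6n\eta.
\end{align}
Also $(\tilde Q_{ij}-Q_{ij})_+ \le \tilde Q_{ij}(|t_i|+|t_j|)$. So the left side of \eqref{eq-scaling} is at most $4\sum_i r_i|t_i| + n\eta$, and \eqref{eq-scaling} follows from Cauchy--Schwarz.
\end{proof}

\subsection{Example: a ramp}

Let $m \ge 6$ and $w \ge 2$, and let $\Phi$ be the standard normal distribution function. Consider the monotone signal
\begin{align}
\label{eq-ramp}
s_i = \sqrt{\frac{w-1}{m}}\;\Phi^{-1}\Big(\frac{i}{n+1}\Big), \qquad 1 \le i \le n.
\end{align}
Its patch law is $N(0,(w-1)\one\one^T/m)$. Averaging over the patch shows that $R(t) \le t/m+o(1)$, uniformly in $t$. So \eqref{eq-gain} holds with $\delta = 2/m$ for large $n$. Since $\max_i|s_i| = O(\sqrt{\log n})$, Proposition \ref{prop-remainder} gives $\Delta \to 0$. The next theorem therefore shows that parts (b) and (c) of Corollary \ref{cor-tuned} are sharp, even if the parameters are tuned to the signal.

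\begin{thm}
\label{thm-lower}
For the signal \eqref{eq-ramp}, the following bounds hold for $Q$, and also with $P$ in place of $Q$.
\begin{enumerate}
\item[(a)] Let $K \ge 1$ and $w = \max\{2,\log^{1/K}m\}$. For every $\sigma > 0$ and $\ell \ge 1$,
\begin{align}
\liminf_{n\to\infty}\MSE(Q_K^\ell y) \ge \frac{\log^{1/K}m}{50\,m}.
\end{align}
\item[(b)] Let $w = 2m^{1/3}$. For every $\sigma > 0$ and $K \ge 1$,
\begin{align}
\liminf_{n\to\infty}\MSE(Q_Ky) \ge \frac{1}{32\,m^{2/3}}.
\end{align}
\end{enumerate}
\end{thm}

\begin{proof}
The covariance of $X$ has eigenvalue $w$ on the constant vectors and $1$ on their orthogonal complement. Split $f_0$ into the patch mean and the remainder. These are eigenfunctions of $\QQ$, with eigenvalues $\lambda = \mu(\sigma^2/w)$ and $\rho = \mu(\sigma^2)$, where $\mu(t) = \exp\{-\operatorname{arsinh}(t/2)\}$. The same holds for $\PP$, with $\lambda$ and $\rho$ defined instead by $\mu(t) = 1/(1+t)$. By Proposition \ref{prop-limit}, the limiting error of a polynomial filter $\phi$ is at least
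\begin{align}
\label{eq-risk}
\mathcal E = \frac{(w-1)(1-\phi(\lambda))^2 + \phi(\lambda)^2}{m} + \Big(1-\frac1m\Big)\phi(\rho)^2.
\end{align}
In both cases $-\log\mu(t)$ is concave and vanishes at $0$, and $t\mu(t)$ is increasing. Therefore
\begin{align}
\label{eq-compare}
\lambda \le \rho^{1/w}, \qquad \lambda \le w\rho.
\end{align}

For (a), we have $\phi(e^{-\theta}) = e^{-\ell h(\theta)}$, where $h(\theta) = -\log(1-(1-e^{-\theta})^K)$. With $t = 1-e^{-\theta}$, differentiation gives
\begin{align}
\frac{\theta h'(\theta)}{h(\theta)} = K\frac{\gamma(t)}{\gamma(t^K)}, \qquad
\gamma(t) = -\frac{(1-t)\log(1-t)}{t} = 1-\sum_{j\ge1}\frac{t^j}{j(j+1)}.
\end{align}
As $\gamma$ is positive and decreasing, this is at most $K$. Hence $h(\theta/w) \ge w^{-K}h(\theta)$, and by \eqref{eq-compare},
\begin{align}
\label{eq-tradeoff}
\phi(\lambda) \le \phi(\rho)^{1/w^K}.
\end{align}
If $w = 2$, the first term of \eqref{eq-risk} is at least $1/(2m) = w/(4m)$. Otherwise $w^K = \log m$, and there are two cases. If $\phi(\rho) \ge m^{-1/4}$, then $\mathcal E \ge 1/(2\sqrt m) \ge w/(2m)$. If $\phi(\rho) < m^{-1/4}$, then \eqref{eq-tradeoff} gives $\phi(\lambda) \le e^{-1/4}$, so $\mathcal E \ge (1-e^{-1/4})^2w/(2m) \ge w/(50m)$.

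For (b), the filter $\phi(t) = 1-(1-t)^K$ is increasing and concave on $[0,1]$, and vanishes at $0$. So \eqref{eq-compare} gives $\phi(\lambda) \le w\phi(\rho)$. If $\phi(\rho) \ge 1/(2w)$, then $\mathcal E \ge 1/(8w^2) = m^{-2/3}/32$. Otherwise $\phi(\lambda) \le 1/2$, and $\mathcal E \ge (w-1)/(4m) \ge m^{-2/3}/4$.
\end{proof}

The same example shows that the growth $\ell^{1/K}$ in \eqref{eq-main} is correct. Let $\sigma = 1$, $\ell \ge 6^K$ and $w = \ell^{1/K}/3$. For $\QQ$ we have $1-\lambda = \lambda/(w(1+\lambda)) \ge 1/(3w)$. Hence $\phi(\lambda) \le e^{-1}$, and \eqref{eq-risk} is at least $\ell^{1/K}/(16m)$.

\subsection{Example: textures and row normalization}

The rows of $P_K$ sum to $1$, but for $K \ge 2$ its entries can be negative, and $P$ is not symmetric. The obvious bound on the $\ell_\infty$ operator norm of $P_K^\ell$ is $(2^K-1)^\ell$. We show that the denoising error can attain this rate, up to a polynomial factor, although all eigenvalues of $P_K$ lie in $[0,1]$.

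\begin{thm}
\label{thm-row}
Let $\sigma = 1$, $K \ge 2$ and $\ell \ge 1$. For all sufficiently large $m$ there is a sequence of signals for which
\begin{align}
\liminf_{n\to\infty}\MSE(P_K^\ell y) \ge \frac{(2^K-1)^{2\ell}}{200\,(K\ell+3)^5}.
\end{align}
In contrast, $\MSE(Q_K^\ell y) \le 6\,\ell^{1/K}$ for all signals and all $m$ and $n$.
\end{thm}

\begin{proof}
Let $\phi(\lambda) = (1-(1-\lambda)^K)^\ell = \sum_{k=1}^{K\ell}\phi_k\lambda^k$. As before, $(1-\phi)^2 \le \ell^{1/K}(1-\lambda)$ on $[0,1]$. Proposition \ref{prop-smooth} gives $\|Q_K^\ell y-s\| \le (\ell^{1/K}R(2))^{1/2}+1$, which implies the last assertion.

Let $J = K\ell+3$. Divide the signal into $J$ blocks of nearly equal length, and fill block $w$ with independent $N(0,w-1)$ samples. By the law of large numbers, we may fix realizations with patch law $J^{-1}\sum_{w=1}^JN(0,(w-1)I_m)$. Then $p = J^{-1}\sum_wN(0,wI_m)$. One step of the Markov chain $\PP$ from $x$ picks $j \in \{1,\dots,J\}$ with probability proportional to
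\begin{align}
\exp\left\{-\frac m2\left(\log(j+1)+\frac{|x|^2/m}{j+1}\right)\right\},
\end{align}
and then moves to $\frac{j}{j+1}x+(\frac{j}{j+1})^{1/2}\zeta$, with a fresh Gaussian $\zeta$.

Let $m \to \infty$, and suppose that $|x|^2/m \to u$ in probability. The function $\log r+u/r$ decreases for $r < u$ and increases for $r > u$. So if $u \in \{2,\dots,J\}$, the chain picks $j = u-1$ with probability tending to one. The new value of $u$ is then
\begin{align}
\Big(\frac{u-1}{u}\Big)^2u+\frac{u-1}{u} = u-1.
\end{align}
If instead $u \le 1$, the chain picks $j = 1$, and the new value is $u/4+1/2 \le 1$.

Start the chain at $X \sim N(0,wI_m)$. With probability tending to one, it picks $j = \max\{w-k,1\}$ at step $k$, for all $k \le K\ell$. The product of the first $k$ factors $j/(j+1)$ is then $g(w-k)/w$, where
\begin{align}
g(t) = \begin{cases} t, & t \ge 1, \\ 2^{t-1}, & t \le 1. \end{cases}
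\end{align}
On this event, the central entry after $k$ steps is $g(w-k)X[0]/w$ plus a fixed linear combination of the fresh Gaussians. In all cases its magnitude is at most $|X[0]|$ plus the sum of the magnitudes of their central entries. Taking conditional expectations given $X$, we obtain $\PP^kf_0(X)-g(w-k)X[0]/w \to 0$ in $L^2$. Thus
\begin{align}
\phi(\PP)f_0(X)-\frac{F(w)}{w}X[0] \to 0 \ \text{ in } L^2, \qquad F(w) = \sum_k\phi_k\,g(w-k).
\end{align}
The estimator $F(w)X[0]/w$ has error at least $F(w)^2/w^2$ from the noise alone. So as $m \to \infty$, the lower bound in Proposition \ref{prop-limit} has a limit of at least $J^{-3}\max_{1\le w\le J}F(w)^2$.

For integers $t$, the expression $2g(t)-5g(t+1)+4g(t+2)-g(t+3)$ equals $1$ if $t = 0$, and vanishes otherwise. Hence, for $1 \le k \le K\ell$,
\begin{align}
\phi_k = 2F(k)-5F(k+1)+4F(k+2)-F(k+3).
\end{align}
Since $\sum_k|\phi_k| \ge |\phi(-1)| = (2^K-1)^\ell$, it follows that $\max_{1\le w\le J}|F(w)| \ge (2^K-1)^\ell/(12J)$. The limit above is therefore at least $(2^K-1)^{2\ell}/(144J^5)$, which proves the theorem.
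\end{proof}

This example needs large patches and many amplitudes. It is consistent with the good behavior of $P_K^\ell$ in \cite{leeb}, where $m = 3$ and the signal takes two values.

\section{Conclusion}
\label{sec-conclusion}

A bistochastic NL means kernel places the noise near the eigenvalue $\rho$, and the clean signal near the eigenvalue $1$, with errors controlled by the risk of the patch oracle. The filter $Q_K^\ell$ separates the two at a cost of $\log^{1/K}(1/\delta)$, which is sharp for each $K$ and becomes a constant when $K$ is of order $\log\log(1/\delta)$. For $K \ge 2$, the row-normalized kernel satisfies no inequality like \eqref{eq-main} uniformly in the patch size.

Some questions remain. Our lower bounds keep the parameters fixed as $n$ grows, and so do not cover vanishing bandwidths. We have not determined whether Corollary \ref{cor-tuned}(a) can hold with $R(\tau^2)$ in place of $R(2\tau^2)$ for some choice of parameters, or whether the row-normalized iterates $P^\ell y$ satisfy an oracle inequality. Finally, Proposition \ref{prop-noise} depends on the noise being Gaussian, while inequality \eqref{eq-smooth} does not.

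\end{document}
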